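\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\demi}{\tfrac12}
\DeclareMathOperator{\spn}{span}

\title{\bf The order of chattering in state constrained continuous time regulator problems with analytic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularity of optimal controls is studied for finite horizon regulator problems with finitely many real analytic state constraints, without assuming that the constraints have an order or are independent. For a linear plant with $n$ states, a convex quadratic cost that is positive definite in the control, and convex constraints admitting a strictly feasible trajectory, the optimal control is shown to be real analytic outside a closed countable set of times whose $2n$-th derived set is empty. A convex semialgebraic input constraint may be included. The same conclusion is obtained for every normal extremal of an analytic control affine problem whose cost is strongly convex in the control, with no convexity required of the state constraints. Linear regulators with $3r$ states are constructed for which the $r$-th derived set is nonempty, so that the largest possible order of chattering grows linearly with the dimension. For a strictly feasible ball constraint and unconstrained inputs, the optimal state penalty in the associated linear quadratic game is shown to consist of a density and countably many impulses, and the optimal feedback is generated by a Riccati equation with jumps.
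\end{abstract}

\section{Introduction}

The optimal control of an unconstrained linear quadratic regulator (LQR) problem is generated by a differential Riccati equation (DRE), and is real analytic in time. Dower, McEneaney and Cantoni \cite{DMC} showed how a DRE can be retained when the state $\xi$ of the plant $\dot\xi=A\xi+Bu$ is confined to a ball. They express a convex barrier as a supremum of quadratics, which produces a game in which a second player selects the state weight in the DRE. Optimal policies are characterized in \cite{DMC} for a truncated barrier, for which this weight is bounded. When the constraint is imposed exactly, the weight becomes a measure, and convex duality says little about its form.

One would like the solution to consist of analytic arcs, with impulses in the weight at the junctions. Shooting methods presuppose such a structure, as does the form of the maximum principle used in applications, which is stated in the survey \cite{HSV} as an informal theorem. There are two obstacles to justifying it. First, Robbins \cite{R:80} showed that junctions can accumulate, or \emph{chatter}, even for a triple integrator with one linear constraint. It must therefore be decided whether accumulation points can themselves accumulate, and whether they can form a Cantor set. Second, the classical theory of junctions requires each constraint to have a well-defined order, and the active constraints to be independent. The ball has no such order when $0<\operatorname{rank}B<n$, as the coefficient $2B'\xi$ of the control in the derivative of $|\xi|^2$ vanishes on part of the sphere. Independence fails whenever more constraints are active than there are inputs.

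In this paper, the structure of the optimal control is determined without either hypothesis. Let $S$ denote the set of times at which the solution is not analytic, and let $S^{(k)}$ be the set obtained by deleting isolated points $k$ times. The \emph{order of chattering} is the largest $k$ for which $S^{(k)}\ne\emptyset$. Order zero means finitely many arcs, while Robbins' example has order one. For strictly feasible LQR problems with $n$ states and convex analytic constraints, the order is shown to be at most $2n-1$, so that $S$ is countable (Theorem \ref{thm:LQR}). The same bound holds for normal extremals of analytic nonlinear problems under a strong convexity condition in the control (Corollary \ref{cor:nonlinear}). Conversely, LQR problems with $3r$ states and $r$ linear constraints can have order at least $r$ (Theorem \ref{thm:example}). For the ball, every optimal strategy of the maximizing player is shown to have no singular continuous part (Theorem \ref{thm:game}).

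The proof makes no attempt to describe individual junctions. Instead, the space of states and costates is partitioned into manifolds. If an extremal returns to one of them at times that accumulate there, then that manifold is filled with analytic extremals. A comparison with two of these shows that the given trajectory is analytic between any two nearby returns. Each further accumulation of singular times must consequently occur on a manifold of lower dimension.

Relevant prior work on junctions includes \cite{JLS,BH}, in which the constraints have an order and, where there are several, are independent. Continuity and Lipschitz continuity of optimal controls are studied in \cite{H:79,F:06,B:10}. These properties do not limit the size of $S$. For geodesics around one analytic obstacle in Euclidean space, accumulation of junctions is excluded in \cite{AB}. In the absence of state constraints, analyticity on an open dense set of times is obtained for suitably chosen optimal controls in \cite{S:86}, and a bound on the order of chattering is obtained for generic single input time-optimal problems in \cite{BS}. The use of derived sets here follows \cite{BS}, and the use of subanalytic partitions adapted to a vector field follows \cite{Br:80,S:82}. The comparison estimate is a local form of the monotonicity of convex Hamiltonian systems \cite{Ro:70}. The contribution lies in Lemmas \ref{lem:tangent} and \ref{lem:return}, which make these tools apply when the costate is driven by unknown, possibly nonunique, measures, and in the examples of higher order.

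The problems of interest and the main results are stated in Section \ref{sec:problem}. The partition is constructed in Section \ref{sec:strata}, and returns to its members are analysed in Section \ref{sec:returns}. Section \ref{sec:game} treats the game associated with the ball, and Section \ref{sec:examples} contains the examples. Section \ref{sec:conc} concludes, and an appendix supplies a technical lemma used in the examples.

Throughout, \emph{analytic} means real analytic, $|\cdot|$ is the Euclidean norm, and $A'$ is the transpose of a matrix $A$. Inequalities between vectors are componentwise. The one-sided limits of a function $p$ of bounded variation are denoted by $p_{s\pm}$. For closed $S\subset\R$, $S^{(0)}\doteq S$, and $S^{(k+1)}$ is the set of accumulation points of $S^{(k)}$. As $S^{(k)}\setminus S^{(k+1)}$ is discrete, $S$ is countable if some $S^{(k)}$ is empty. A set or map is \emph{definable} if it is globally subanalytic, i.e. definable in the o-minimal structure $\R_{\rm an}$, see \cite{DM}. This class contains the semialgebraic sets and the restrictions of analytic functions to compact boxes, and is closed under first order formulas.

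\section{State constrained regulator problems}
\label{sec:problem}

Fix a horizon $t>0$ and analytic functions $g_1,\dots,g_q:\R^n\to\R$. Given a trajectory $\xi$ and a control $u$ on $[0,t]$, call $s\in(0,t)$ \emph{regular} if, on some neighbourhood of $s$, $\xi$ is analytic and $u$ agrees almost everywhere with an analytic function. The \emph{singular set} $S$ consists of all other points of $[0,t]$. It is closed.

\subsection{The linear regulator}

Given $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $x\in\R^n$, and a nonempty closed convex semialgebraic set $U\subset\R^m$, consider the problem of minimizing
\begin{equation}
\label{eq:cost}
J(u)\doteq\int_0^t\ell(\xi_s,u_s)\,ds+\Psi(\xi_t)
\end{equation}
over $u\in L^2([0,t];U)$, subject to
\begin{equation}
\label{eq:dynamics}
\dot\xi_s=A\xi_s+Bu_s,\qquad \xi_0=x,\qquad g_j(\xi_s)\le0\quad\text{for all }s\in[0,t],\ j\le q.
\end{equation}
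Here, $\ell$ and $\Psi$ are convex polynomials of degree at most two, $\nabla_u^2\ell$ is positive definite, and each $g_j$ is convex. The problem is \emph{strictly feasible} if some control makes all inequalities in \eqref{eq:dynamics} strict.

\begin{theorem}
\label{thm:LQR}
If problem \eqref{eq:cost}, \eqref{eq:dynamics} is strictly feasible, then the singular set of its optimal solution satisfies $S^{(2n)}=\emptyset$. In particular, $S$ is countable.
\end{theorem}

Theorem \ref{thm:LQR} follows from a result on Hamiltonian systems, which requires neither linear dynamics nor convex constraints.

\subsection{Extremals}

\begin{assumption}
\label{ass:H}
The set $\Omega\subset\R^n\times\R^n$ is open, and $H:\Omega\to\R$, $\hat u:\Omega\to\R^m$ satisfy the following:
\begin{enumerate}[\it (i)]
\item $H$ has a locally Lipschitz gradient, and $H(x,p)$ is concave in $p$ on every ball in $\Omega$;
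\item $\hat u$ is continuous, and $\hat u(x,p)=\hat u(x,\tilde p)$ whenever $\nabla_pH(x,p)=\nabla_pH(x,\tilde p)$; and
\item the restrictions of $H$ and $\hat u$ to every compact box in $\Omega$ are definable.
\end{enumerate}
\end{assumption}

An \emph{extremal} consists of an absolutely continuous $\xi:[0,t]\to\R^n$, a function $p:(0,t)\to\R^n$ of bounded variation, and finite nonnegative measures $\mu_1,\dots,\mu_q$ on $(0,t)$, such that all one-sided limits of $z\doteq(\xi,p)$ lie in $\Omega$, and
\begin{equation}
\label{eq:extremal}
\begin{gathered}
\dot\xi=\nabla_pH(\xi,p),\qquad -dp=\nabla_xH(\xi,p)\,ds+\sum_{j=1}^q\nabla g_j(\xi)\,d\mu_j,\\
g_j(\xi_s)\le0\ \text{ for all }s,\qquad \int g_j(\xi)\,d\mu_j=0,\qquad j\le q.
\end{gathered}
\end{equation}
Its control is $u\doteq\hat u(\xi,p)$. No boundary conditions are imposed. The one-sided limits of $z$ form a compact subset of $\Omega$, so $\xi$ is Lipschitz.

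\begin{theorem}
\label{thm:main}
Given Assumption \ref{ass:H} and analytic $g_1,\dots,g_q$, the singular set of every extremal satisfies $S^{(2n)}=\emptyset$.
\end{theorem}

The proof occupies Sections \ref{sec:strata} and \ref{sec:returns}. In order to apply the theorem, consider dynamics $\dot\xi=f(\xi,u)$ and a running cost $\ell$, both analytic on $\R^n\times\R^m$, and define $h(x,u,p)\doteq\ell(x,u)+\langle p,f(x,u)\rangle$. A \emph{normal extremal} is a solution of \eqref{eq:extremal}, with $\nabla H$ replaced by $\nabla_{(x,p)}h(\xi,u,p)$, in which $u_s$ minimizes $h(\xi_s,\cdot,p_s)$ over $U$ for almost every $s$. These are the conditions of the maximum principle with unit cost multiplier.

\begin{corollary}
\label{cor:nonlinear}
Given analytic $f$, $\ell$, $g_1,\dots,g_q$, a normal extremal satisfies $S^{(2n)}=\emptyset$ if either of the following holds for some $\kappa>0$:
\begin{enumerate}[\it (i)]
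\item $f$ is affine in $u$, $U$ is closed, convex and semialgebraic, and $\nabla_u^2\ell\succeq\kappa I_m$ everywhere; or
\item $U=\R^m$, $u$ is continuous on $[0,t]$, and $\nabla_u^2h(\xi_s,u_s,p_s)\succeq\kappa I_m$ for almost every $s$.
\end{enumerate}
\end{corollary}

\begin{proof}
{\em (i)} Let $\Omega\doteq\R^{2n}$ and $H(x,p)\doteq\min_{v\in U}h(x,v,p)$, with unique minimizer $\hat u(x,p)$. As a minimum of affine functions, $H$ is concave in $p$. Adding the variational inequalities for $v=\hat u(x,p)$ and $\tilde v=\hat u(\tilde x,\tilde p)$ yields
$\kappa|v-\tilde v|\le|\nabla_uh(x,v,p)-\nabla_uh(\tilde x,v,\tilde p)|$.
Hence, $\hat u$ is locally bounded, and then locally Lipschitz. So too is $\nabla H$, which equals $(\nabla_xh,f)$ evaluated at $\hat u$. On a compact box, $\hat u$ is bounded and is characterized by its variational inequality, so $\hat u$ and $H$ are definable there. If $\tilde x=x$ and $f(x,v)=f(x,\tilde v)$, then minimality of both $v$ and $\tilde v$ implies that $\ell(x,v)=\ell(x,\tilde v)$, and uniqueness implies that $v=\tilde v$. Assumption \ref{ass:H} thus holds, and Theorem \ref{thm:main} applies.

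{\em (ii)} Fix $s\in[0,t]$ and a one-sided limit $z_{s\pm}$. Choose an open ball $\Omega$ about this limit, and a closed ball $U_0$ about $u_s$, on whose product $\nabla_u^2h\succeq\frac\kappa2I_m$. The construction in {\em (i)} applies with $U_0$ in place of $U$. By continuity of $u$, Theorem \ref{thm:main} applies on a closed interval with end point $s$, on the chosen side. Finitely many such intervals cover $[0,t]$, and taking derived sets commutes with finite unions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LQR}]
Regard the constraints as a convex map into $C([0,t];\R^q)$. By strict feasibility, the Lagrange multiplier theorem \cite[Section 8.3]{L:69} provides finite nonnegative measures $\mu_j$ on $[0,t]$ such that $\int g_j(\xi)\,d\mu_j=0$, and such that the optimal control minimizes $J+\sum_j\int g_j(\xi)\,d\mu_j$ over $L^2([0,t];U)$. Define $p$ by the linear costate equation, with $p_{t-}\doteq\nabla\Psi(\xi_t)+\sum_j\mu_j(\{t\})\nabla g_j(\xi_t)$. The gradient of the functional just minimized is $s\mapsto\nabla_uh(\xi_s,u_s,p_s)$. Hence, $u_s$ minimizes the convex function $h(\xi_s,\cdot,p_s)$ over $U$ almost everywhere, and Corollary \ref{cor:nonlinear} {\em (i)} applies.
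\end{proof}

\begin{remark}
Theorem \ref{thm:main} fails without concavity in $p$. Take $H(x,p)=\demi p^2+x$ and $g_1(x)=-x$. Let $\xi$ vanish on the Cantor set, and let $\xi_s=\demi(s-a)(b-s)$ on each complementary interval $(a,b)\subset[0,1]$. Then $\xi_s+\demi s^2$ is convex, and is affine on each such interval. Hence, $p=\dot\xi$ and $\mu_1=\ddot\xi+1$ satisfy \eqref{eq:extremal}, while $S$ is the Cantor set.
\end{remark}

\section{A partition of the state and costate space}
\label{sec:strata}

For $z=(x,p)\in\Omega$, define
\[
\pi(z)\doteq x,\qquad X(z)\doteq(\nabla_pH(z),-\nabla_xH(z)),\qquad N_j(z)\doteq(0,-\nabla g_j(x)),
\]
so that the differential equations in \eqref{eq:extremal} read
\begin{equation}
\label{eq:flow}
dz=X(z)\,ds+\sum_jN_j(z)\,d\mu_j.
\end{equation}

The following consequence of analytic cell decomposition in $\R_{\rm an}$ \cite{DM} is required. Let $Z$ be a compact definable set of dimension at most $d$, and fix finitely many definable subsets of $Z$ and definable maps on $Z$. Then there is a compact definable $Z_*\subset Z$, of dimension less than $d$, such that $Z\setminus Z_*$ is a (possibly empty) analytic submanifold of dimension $d$ with finitely many components. Each component is contained in, or disjoint from, each of the subsets, and the maps are analytic on it. (Take for $Z_*$ the closure of the union of the cells of lower dimension and the frontiers of the cells of dimension $d$.)

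\begin{lemma}
\label{lem:strata}
Given a finite union $Z\subset\Omega$ of compact boxes, there exist compact sets $\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_{2n}=Z$ such that each $Z_d\setminus Z_{d-1}$ is an analytic submanifold of dimension $d$, or is empty, and each of its components $\Sigma$ has the following properties:
\begin{enumerate}[\it (i)]
\item $X$ and $\hat u$ are analytic on $\Sigma$. There is a set $\mathcal J\subset\{1,\dots,q\}$ such that $g_j\circ\pi$ vanishes identically on $\Sigma$ for $j\in\mathcal J$, and nowhere on $\Sigma$ for $j\notin\mathcal J$.
\item The restriction of $\pi$ to $\Sigma$ has constant rank. For every $\mathcal I\subset\mathcal J$, the dimension of $T_z\Sigma+\spn\{N_j(z):j\in\mathcal I\}$ is independent of $z\in\Sigma$.
\item The condition
\begin{equation}
\label{eq:tangency}
X(z)+\sum_{j\in\mathcal J}\lambda_jN_j(z)\in T_z\Sigma,\qquad\lambda\ge0,
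\end{equation}
either has no solution $\lambda$ at any $z\in\Sigma$, or has a solution $\lambda(z)$ that is analytic on all of $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Proceed by downward induction, with $Z_d$ compact, definable, and of dimension at most $d$. Apply the preceding fact to the maps $X$, $\hat u$ and the zero sets of the $g_j\circ\pi$. This yields a definable manifold $M$ whose components satisfy {\em (i)}. Its tangent bundle is definable. Hence, so are the finitely many level sets of the ranks and dimensions in {\em (ii)}, the set on which \eqref{eq:tangency} is solvable, and the solution of \eqref{eq:tangency} of least norm (extended by zero to $Z_d$). Apply the same fact again, with these objects and $M$ added to the list, and let $Z_{d-1}$ be the exceptional set obtained.
\end{proof}

The components $\Sigma$ are referred to as \emph{strata}. A stratum of dimension $d$ is relatively open in $Z_d$. A stratum is called \emph{invariant} if the second alternative in {\em (iii)} holds.

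\section{Extremal trajectories and their returns to a stratum}
\label{sec:returns}

\subsection{A comparison estimate on short intervals}

\begin{lemma}
\label{lem:compare}
Let $\mathcal B$ be an open ball with closure in $\Omega$, and let $L>0$ be a Lipschitz constant for $\nabla H$ on $\mathcal B$ and for each $\nabla g_j$ on $\pi(\mathcal B)$. There exists $\delta_0>0$ for which the following holds. Suppose that extremals $(\xi,p,\mu)$ and $(\tilde\xi,\tilde p,\tilde\mu)$ take values in $\mathcal B$ on a neighbourhood of $[s_1,s_2]$, that $\delta\doteq s_2-s_1\le\delta_0$, that $\sum_j(\mu_j+\tilde\mu_j)([s_1,s_2])\le1$, and that $\xi_{s_2}=\tilde\xi_{s_2}$. Then, for either choice of sign,
\begin{equation}
\label{eq:compare}
\max_{s\in[s_1,s_2]}|\xi_s-\tilde\xi_s|\le4L\delta\,|p_{s_1\pm}-\tilde p_{s_1\pm}|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ denote the difference of a quantity between two points of $\mathcal B$. It is first shown that
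\begin{equation}
\label{eq:monotone}
\langle\Delta\nabla_pH,\Delta p\rangle-\langle\Delta\nabla_xH,\Delta x\rangle\le-\tfrac1{2L}|\Delta\nabla_pH|^2+2L|\Delta x|^2.
\end{equation}
By mollification, it suffices to consider smooth $H$. Let $\bar H$ be the average of its Hessian along the segment joining the two points. The mixed terms cancel, so the left-hand side of \eqref{eq:monotone} equals $\langle\bar H_{pp}\Delta p,\Delta p\rangle-\langle\bar H_{xx}\Delta x,\Delta x\rangle$. As $-LI_n\preceq\bar H_{pp}\preceq0$, this is at most $-\frac1L|\bar H_{pp}\Delta p|^2+L|\Delta x|^2$. Meanwhile, $|\Delta\nabla_pH|^2\le2|\bar H_{pp}\Delta p|^2+2L^2|\Delta x|^2$, which yields \eqref{eq:monotone}.

Now let $\Delta\xi\doteq\xi-\tilde\xi$ and $\Delta p\doteq p-\tilde p$. At $\mu_j$-almost every time, $g_j(\xi)=0\ge g_j(\tilde\xi)$, so Taylor's theorem gives $\langle\nabla g_j(\xi),\Delta\xi\rangle\ge-\frac L2|\Delta\xi|^2$. Similarly, $\langle\nabla g_j(\tilde\xi),\Delta\xi\rangle\le\frac L2|\Delta\xi|^2$ at $\tilde\mu_j$-almost every time. As $\Delta\xi$ is Lipschitz, the product rule, \eqref{eq:extremal} and \eqref{eq:monotone} yield the inequality of measures
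\[
d\langle\Delta\xi,\Delta p\rangle\le\big(-\tfrac1{2L}|\Delta\dot\xi|^2+2L|\Delta\xi|^2\big)\,ds+\tfrac L2|\Delta\xi|^2\sum_jd(\mu_j+\tilde\mu_j).
\]
Integrate over $(s_1,s_2)$ or $[s_1,s_2)$, according to the sign chosen. Let $D$ be the left-hand side of \eqref{eq:compare}. As $\Delta\xi_{s_2}=0$, the boundary term at $s_2$ vanishes, and $D^2\le\delta\int_{s_1}^{s_2}|\Delta\dot\xi|^2\,ds$. Hence,
\[
\big(\tfrac1{2L\delta}-2L\delta-\tfrac L2\big)D^2\le\langle\Delta\xi_{s_1},\Delta p_{s_1\pm}\rangle\le D\,|\Delta p_{s_1\pm}|.
\]
For small $\delta$, the coefficient on the left is at least $1/(4L\delta)$.
\end{proof}

\subsection{Accumulating returns}

Fix an extremal, and apply Lemma \ref{lem:strata} with a set $Z$ containing all one-sided limits of $z$. A time $s$ is a \emph{visit} to a set if $z_{s+}$ or $z_{s-}$ belongs to that set. Call $(s_i)_{i\in\N}\subset(0,t)$ a \emph{return sequence} for a stratum $\Sigma$ if it is a strictly monotone sequence of visits to $\Sigma$, with limit $s_*$, and if the one-sided limit $z_*$ of $z$ at $s_*$, taken from the side of the $s_i$, also belongs to $\Sigma$. In that case, $z^i\in\Sigma$ denotes a one-sided limit at $s_i$ that realizes the visit. Note that $z^i\to z_*$.

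\begin{lemma}
\label{lem:tangent}
A stratum that has a return sequence is invariant.
\end{lemma}

\begin{proof}
Let $\delta_i\doteq|s_i-s_*|$, and let $e\in\{1,-1\}$ be the sign of $s_i-s_*$. Constraints with $j\notin\mathcal J$ are inactive near $s_*$. Integrate \eqref{eq:flow} between $s_*$ and $s_i$, excluding $s_*$, and including $s_i$ or not as required by the choice of $z^i$. Let $m_{ij}\ge0$ be the $\mu_j$-measure of this interval. As $\mu_j$ is finite, $m_{ij}\to0$. Since $N_j$ depends only on the Lipschitz function $\xi$, it varies by $O(\delta_i)$ on the interval. Consequently,
\begin{equation}
\label{eq:increment}
e\,(z^i-z_*)=\delta_iX(z_*)+\sum_{j\in\mathcal J}m_{ij}N_j(z_*)+o(\delta_i).
\end{equation}
No bound on $m_{ij}/\delta_i$ is available, so \eqref{eq:tangency} cannot be obtained simply by dividing by $\delta_i$.

Suppose that \eqref{eq:tangency} has no solution at $z_*$. By Farkas' lemma, there is a linear functional $\omega$ that vanishes on $T_{z_*}\Sigma$, with $\omega(X(z_*))>0$ and $\omega(N_j(z_*))\ge0$ for all $j\in\mathcal J$. Define
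\[
\mathcal I\doteq\{j\in\mathcal J:\omega(N_j(z_*))=0\},\qquad
\Gamma(z,a)\doteq z+\sum_{j\in\mathcal I}a_jN_j(z),\quad(z,a)\in\Sigma\times\R^{\mathcal I}.
\]
The range of the derivative of $\Gamma$ at $(z,a)$ is the image of $T_z\Sigma+\spn\{N_j(z):j\in\mathcal I\}$ under the linear map
\[
(v,w)\mapsto\Big(v,\ w-\sum_{j\in\mathcal I}a_j\nabla^2g_j(\pi(z))\,v\Big),
\]
as this map fixes each $N_j(z)$. The map is invertible, so $\Gamma$ has constant rank by Lemma \ref{lem:strata} {\em (ii)}. Hence, $\Gamma$ maps a neighbourhood of $(z_*,0)$ onto a submanifold $\Sigma^\sharp$ whose tangent space at $z_*$ is $T_{z_*}\Sigma+\spn\{N_j(z_*):j\in\mathcal I\}\subset\ker\omega$.

For large $i$, the point $\zeta^i\doteq z^i-e\sum_{j\in\mathcal I}m_{ij}N_j(z^i)$ lies in $\Sigma^\sharp$. As $N_j(z^i)-N_j(z_*)=O(\delta_i)$, \eqref{eq:increment} yields
\[
e\,(\zeta^i-z_*)=\delta_iX(z_*)+\sum_{j\in\mathcal J\setminus\mathcal I}m_{ij}N_j(z_*)+o(\delta_i).
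\]
With $\theta_i\doteq\delta_i+\sum_{j\in\mathcal J\setminus\mathcal I}m_{ij}$, it follows that $|\zeta^i-z_*|=O(\theta_i)$, and so $\omega(\zeta^i-z_*)=o(\theta_i)$ by tangency. However, the same display implies that $e\,\omega(\zeta^i-z_*)\ge c\,\theta_i$ for some $c>0$ and all large $i$. This is a contradiction. Hence, \eqref{eq:tangency} is solvable at $z_*$, and Lemma \ref{lem:strata} {\em (iii)} completes the proof.
\end{proof}

The initial value problem for \eqref{eq:extremal} can have many solutions, so an extremal is free to leave an invariant stratum. The next lemma shows that its trajectory must nevertheless be analytic between nearby visits.

\begin{lemma}
\label{lem:return}
Given a return sequence $(s_i)$ for a stratum, every time strictly between $s_i$ and $s_k$ is regular, provided that $i$ and $k$ are sufficiently large.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:tangent}, the stratum $\Sigma$ carries the analytic tangent vector field $Y\doteq X+\sum_{j\in\mathcal J}\lambda_jN_j$, with $\lambda\ge0$. As $\Sigma$ is connected and contains $z_*$, $g_j\circ\pi<0$ on $\Sigma$ for $j\notin\mathcal J$. Hence, every integral curve of $Y$ is an extremal, with multipliers $\lambda_j\,ds$ for $j\in\mathcal J$ and zero otherwise. Its trajectory and control are analytic.

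By the constant rank theorem, $\Sigma$ has coordinates $(\alpha,\beta)$ near $z_*$ in which $\pi$ is an embedding of the variable $\alpha$ alone. Given $\zeta,\zeta^\circ\in\Sigma$ near $z_*$, the point $\hat\zeta\in\Sigma$ with coordinates $(\alpha(\zeta^\circ),\beta(\zeta))$ therefore satisfies
\begin{equation}
\label{eq:lift}
\pi(\hat\zeta)=\pi(\zeta^\circ),\qquad|\hat\zeta-\zeta|\le C\,|\pi(\zeta^\circ)-\pi(\zeta)|.
\end{equation}
Here and below, $C$ denotes constants independent of $i$ and $k$.

Let $s_i<s_k$, with $i,k$ large, and $\delta\doteq s_k-s_i$. Let $\bar z=(\bar\xi,\bar p)$ be the integral curve of $Y$ with $\bar z_{s_i}=z^i$, and define its terminal error by
\[
\eta\doteq|\bar\xi_{s_k}-\xi_{s_k}|.
\]
Apply \eqref{eq:lift} with $\zeta=\bar z_{s_k}$ and $\zeta^\circ=z^k$, and let $\tilde z=(\tilde\xi,\tilde p)$ be the integral curve of $Y$ with $\tilde z_{s_k}=\hat\zeta$. Both curves exist on a neighbourhood of $[s_i,s_k]$ and remain near $z_*$. By \eqref{eq:lift} and Gronwall's inequality,
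\begin{equation}
\label{eq:close}
\tilde\xi_{s_k}=\xi_{s_k},\qquad|\tilde z_s-\bar z_s|\le C\eta\quad\text{for all }s\in[s_i,s_k].
\end{equation}
As $\nabla_pH$ is Lipschitz, the derivative of $\tilde\xi-\bar\xi$ is bounded by $C\eta$. Its value at $s_k$ has norm $\eta$, and $\bar\xi_{s_i}=\xi_{s_i}$. Hence,
\begin{equation}
\label{eq:lower}
|\tilde\xi_{s_i}-\xi_{s_i}|\ge(1-C\delta)\,\eta.
\end{equation}

On the other hand, Lemma \ref{lem:compare} applies to $z$ and $\tilde z$. Indeed, as $i,k\to\infty$, both remain in a fixed ball about $z_*$, and their multiplier masses on $[s_i,s_k]$ tend to zero. Use the one-sided limit $z^i=\bar z_{s_i}$ in \eqref{eq:compare}. By \eqref{eq:close},
\begin{equation}
\label{eq:upper}
\max_{s\in[s_i,s_k]}|\xi_s-\tilde\xi_s|\le4L\delta\,|\bar p_{s_i}-\tilde p_{s_i}|\le C\delta\,\eta.
\end{equation}
For small $\delta$, \eqref{eq:lower} and \eqref{eq:upper} force $\eta=0$, and then \eqref{eq:upper} gives $\xi=\tilde\xi$ on $[s_i,s_k]$. The velocities agree almost everywhere, so Assumption \ref{ass:H} {\em (ii)} gives $u=\hat u(\tilde z)$ almost everywhere on this interval.
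\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S_0\doteq S\cap(0,t)$ and $S_k\doteq S^{(k)}$ for $k\ge1$. It is shown by induction that
\begin{equation}
\label{eq:induction}
\text{every }s\in S_k\text{ is a visit to }Z_{2n-1-k},\qquad0\le k\le2n.
\end{equation}
As $Z_{-1}=\emptyset$, the case $k=2n$ is the theorem.

Suppose that $s\in(0,t)$ is not a visit to $Z_{2n-1}$. Then $z_{s+}$ lies in a stratum that is open in $\R^{2n}$. By Lemma \ref{lem:strata} {\em (i)}, each $g_j$ is either negative or identically zero near $\xi_s$. The measure terms in \eqref{eq:flow} therefore vanish near $s$, so $z$ is continuous and solves an analytic differential equation there. Hence, $s$ is regular, which proves \eqref{eq:induction} for $k=0$.

Assume \eqref{eq:induction} for some $k<2n$, and let $d\doteq2n-1-k$ and $s_*\in S_{k+1}$. Choose a strictly monotone sequence $s_i\in S_k\cap(0,t)$ converging to $s_*$, with one-sided limits $z^i\in Z_d$. These converge to a one-sided limit $z_*$ at $s_*$, and $z_*\in Z_d$ by compactness. Suppose that $z_*\notin Z_{d-1}$. Then $z_*$ lies in a stratum $\Sigma$ that is relatively open in $Z_d$, so a tail of $(s_i)$ is a return sequence for $\Sigma$. For large $i$, Lemma \ref{lem:return} shows that $s_{i+1}$, which lies strictly between $s_i$ and $s_{i+2}$, is regular. This contradicts $s_{i+1}\in S$. Hence, $z_*\in Z_{d-1}$.
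\end{proof}

\section{Game representation for the ball constraint}
\label{sec:game}

Consider the problem of \cite{DMC}, with the barrier replaced by the exact constraint $|\xi_s|\le b$. That is, in \eqref{eq:cost}, \eqref{eq:dynamics}, take $U=\R^m$, $q=1$, and
\begin{equation}
\label{eq:ball}
\ell(x,u)=\tfrac K2|x|^2+\tfrac\kappa2|u|^2,\qquad\Psi(x)=\demi\langle x-\bar x,\bar P(x-\bar x)\rangle,\qquad g_1(x)=\demi(|x|^2-b^2),
\end{equation}
where $K\ge0$, $\kappa,b>0$, $\bar P\succeq0$ and $\bar x\in\R^n$. The indicator function of the ball is the supremum of the quadratics $\alpha g_1$ over $\alpha\ge0$. The corresponding game has cost
\begin{equation}
\label{eq:game}
J(u)+\demi\int_{[0,t]}(|\xi_s|^2-b^2)\,d\mu(s),
\end{equation}
in which the minimizing player selects $u\in L^2([0,t];\R^m)$ without regard to the constraint, and the maximizing player selects a finite nonnegative measure $\mu$.

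\begin{theorem}
\label{thm:game}
Suppose that the problem with data \eqref{eq:ball} is strictly feasible. Then the game \eqref{eq:game} has a saddle point, and the following hold for every saddle point $(u,\mu)$:
\begin{enumerate}[\it (i)]
\item $u$ is the optimal control of the constrained problem.
\item There is a closed countable set $S_*\subset[0,t]$, with $S_*^{(2n+1)}=\emptyset$, outside which $u$ is analytic and $\mu$ has an analytic density $\alpha$. In particular,
$\mu=\alpha\,ds+\sum_{s\in S_*}m_s\delta_s$, with $m_s\doteq\mu(\{s\})$.
\item $u_s=-\frac1\kappa B'(P_s\xi_s+Q_s)$ almost everywhere, where $P\succeq0$ and $Q$ solve
\begin{equation}
\label{eq:DRE}
\begin{aligned}
-dP&=\big(A'P+PA-\tfrac1\kappa PBB'P+KI_n\big)\,ds+I_n\,d\mu,&P_{t-}&=\bar P+m_tI_n,\\
-\dot Q&=\big(A-\tfrac1\kappa BB'P\big)'Q,&Q_t&=-\bar P\bar x.
\end{aligned}
\end{equation}
Thus, $P$ solves a DRE with analytic weight $K+\alpha$ outside $S_*$, has jumps $P_{s-}-P_{s+}=m_sI_n$, and has no singular continuous part.
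\end{enumerate}
\end{theorem}

\begin{proof}
{\em (i)} The optimal control and the multiplier in the proof of Theorem \ref{thm:LQR} form a saddle point. Conversely, at any saddle point, maximality in $\mu$ implies feasibility and complementarity, and minimality in $u$ then implies optimality. As in that proof,
\begin{equation}
\label{eq:ball-costate}
\kappa u=-B'p,\qquad-dp=(A'p+K\xi)\,ds+\xi\,d\mu,\qquad p_{t-}=\bar P(\xi_t-\bar x)+m_t\xi_t.
\end{equation}

{\em (ii)} Let $I$ be a component of $[0,t]\setminus S$, on which $\xi$ and $u$ are analytic. If $|\xi|\not\equiv b$ on $I$, then the contact times do not accumulate in $I$, and $\mu$ vanishes on the rest of $I$. Call these contact times exceptional.

Suppose instead that $|\xi|\equiv b$ on $I$, and let $C_i\doteq B'(A')^i$. If $C_i\xi\equiv0$ on $I$ for all $i\ge0$, then $\xi_s$ is orthogonal to the reachable subspace of $(A,B)$ for $s\in I$. Any other trajectory from $x$ differs from $\xi_s$ by an element of this subspace, and so has norm at least $b$. This contradicts strict feasibility. Hence, there is a least $k$ such that $\sigma\doteq C_k\xi\not\equiv0$ on $I$. By \eqref{eq:ball-costate}, $C_0p$ is analytic, and $C_{i+1}p=-\frac d{ds}C_ip$ for $i<k$. So, $C_kp$ is analytic, and
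\[
\sigma\,d\mu=-\big(\tfrac d{ds}(C_kp)+C_{k+1}p+K\sigma\big)\,ds.
\]
Call the zeros of $\sigma$ exceptional. They do not accumulate in $I$. Elsewhere, $\mu$ has a density that is affine in $p$, with analytic coefficients. Substitution in \eqref{eq:ball-costate} gives a linear analytic differential equation for $p$, so $p$ and the density are analytic.

Let $S_*$ be the union of $S$ and all exceptional times. Its accumulation points lie in $S$. Hence, it is closed, and $S_*^{(2n+1)}\subset S^{(2n)}=\emptyset$ by Theorem \ref{thm:LQR}.

{\em (iii)} Subtracting $\mu((s,t])I_n$ from $P_s$ turns the first equation in \eqref{eq:DRE} into an ordinary differential equation with bounded measurable coefficients. On its interval of existence, variation of constants with respect to $A-\frac1\kappa BB'P$ shows that $P\succeq0$. Variation of constants with respect to $A$ bounds $P$ above by the solution of the equation without its quadratic term. Hence, $P$ exists on $(0,t)$. By \eqref{eq:ball-costate} and the product rule, the measure terms cancel in $d(p-P\xi)$, and $p-P\xi$ solves the second line of \eqref{eq:DRE}. It therefore equals $Q$.
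\end{proof}

\section{Examples with chattering of arbitrarily high order}
\label{sec:examples}

Given $r\in\N$, a positive definite $G\in\R^{r\times r}$, and $c\in\R^r$ with positive entries, define
\begin{equation}
\label{eq:energy}
E_I(y)\doteq\int_I\demi\langle\dddot y,G\dddot y\rangle+\langle c,y\rangle\,ds
\end{equation}
for intervals $I$ and $y\in H^3_{\rm loc}(I;\R^r)$. Minimizing $E_{(0,t)}$ subject to $y\ge0$, from a given initial state, is an instance of \eqref{eq:cost}, \eqref{eq:dynamics} with $\xi=(y,\dot y,\ddot y)$, $u=\dddot y$ and $n=3r$. The case $r=1$ is that of Robbins \cite{R:80}. In this section, subscripts on $y$ denote components.

\begin{theorem}
\label{thm:example}
For every $r\in\N$, there exist $G$, $c$, a horizon and an initial state for which this problem is strictly feasible and its optimal solution satisfies $S^{(r)}\ne\emptyset$.
\end{theorem}

The construction couples $r$ triple integrators so that each impulse in the multiplier of one constraint launches a short chattering excursion of the next.

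Given a nonnegative measure $\nu$, say that $y\ge0$ is a \emph{solution with load $\nu$} on an open interval if the $i$-th component of the distribution $c-Gy^{(6)}-\nu e_1$ is a nonnegative measure carried by $\{y_i=0\}$, for each $i$. Here, $e_1$ is the first coordinate vector. For $a>0$, write $y^{[a]}(s)\doteq a^6y(s/a)$. This rescaling multiplies energy by $a^7$ and second derivatives by $a^4$, and changes the load $\delta_0$ to $a\delta_0$.

\begin{lemma}
\label{lem:obstacle}
The following hold, with $C$ depending only on $r$ and on positive upper and lower bounds for $G$ and $c$:
\begin{enumerate}[\it (i)]
\item Two solutions with the same load on a bounded interval that agree near its end points are equal.
\item A solution with zero load on a bounded interval $I$ vanishes at all points whose distance from the end points exceeds $C\,E_I(y)^{1/7}$.
\item The functional $E_\R(y)-y_1(0)$ has a unique minimizer $V$ among nonnegative functions of finite energy. It is even, is a solution with load $\delta_0$, satisfies $E_\R(V)\le C$, and vanishes outside $[-C,C]$.
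\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:obstacle}.
\end{proof}

The function $V$ is referred to as the \emph{excursion} of $(G,c)$. Let $E^1$ denote \eqref{eq:energy} with $r=G=c=1$, and let $W$ be its excursion. The next lemma recovers the self-similar behaviour found in \cite{R:80}, in the form needed here.

\begin{lemma}
\label{lem:robbins}
$W(0)>0$, and $W$ fails to be analytic at infinitely many positive times. After its first positive zero, $W$ is a translated rescaling of the unique nonnegative minimizer $R$ of $E^1_{(0,\infty)}$ with $(R,\dot R,\ddot R)(0)=(0,0,1)$. The first positive zero $\tau$ of $R$ satisfies $\ddot R(\tau)>0$, and $1-R^{(6)}=m_*\delta_\tau$ near $\tau$, with $m_*>0$.
\end{lemma}

\begin{proof}
A small multiple of a narrow bump makes $E^1_\R(y)-y(0)$ negative, so $W(0)>0$. As $W^{(6)}$ is a measure, $W\in C^4$, and $\dot W(0)=0$ by evenness. Let $s_0\doteq0$, and let $s_1$ be the next zero of $W$. Then $\dot W(s_1)=0$ and $\ddot W(s_1)\ge0$. Suppose that $\ddot W(s_1)=0$. Minimality implies that $W=0$ after $s_1$, so
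\[
W(s)=\tfrac1{720}(s_1-s)^6-\tfrac m{120}(s_1-s)^5,\qquad s\in[s_0,s_1],
\]
where $m\ge0$ is the mass of $1-W^{(6)}$ at $s_1$. Nonnegativity forces $m=0$, which contradicts $\dot W(s_0)=0$. Hence, $\ddot W(s_1)>0$. The same argument can be restarted from $s_1$, and so yields consecutive zeros $s_1<s_2<\cdots$ with $\ddot W(s_i)>0$.

The restriction of $W$ to $(s_i,\infty)$ is the unique minimizer with initial state $(0,0,\ddot W(s_i))$. All these restrictions are therefore translated rescalings of one function $R$, which is the stated minimizer. If $m_*$ were zero, then $1-W^{(6)}$ would have no mass at any of $s_2,s_3,\dots$. On $(s_1,\sup_is_i)$, $W$ would then be a nonzero polynomial with infinitely many zeros. Hence, $m_*>0$, and $W$ is not analytic at $s_2,s_3,\dots$.
\end{proof}

\begin{lemma}
\label{lem:cascade}
For every $r\in\N$, there exist $G$ and $c$ whose excursion $V$ has all components positive at $0$, and whose set $S_V$ of points of nonanalyticity satisfies $S_V^{(r)}\cap(0,\infty)\ne\emptyset$.
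\end{lemma}

\begin{proof}
The case $r=1$ follows from Lemma \ref{lem:robbins}, as $W$ has compact support. Assume the assertion for $r$, with energy $E$ and excursion $V$. For $\eps>0$ and nonnegative $(w,y)$ with values in $\R\times\R^r$, define
\[
F^\eps_I(w,y)\doteq E^1_I(w-\eps y_1)+E_I(y).
\]
For small $\eps$, this has the form \eqref{eq:energy} in dimension $r+1$, with bounds uniform in $\eps$. Moreover,
\begin{equation}
\label{eq:perturb}
|F_I^\eps(w,y)-E_I^1(w)-E_I(y)|\le C\eps\,(E_I^1(w)+E_I(y)),
\end{equation}
where $C$ now denotes constants independent of $\eps$. Let $(w,y)$ be the excursion of $F^\eps$. Its optimality conditions state that
\begin{equation}
\label{eq:load}
\nu\doteq1-(w-\eps y_1)^{(6)}
\end{equation}
is the sum of $\delta_0$ and a nonnegative measure carried by $\{w=0\}$, and that $y$ is a solution for $E$ with load $\eps\nu$.

{\em [Proximity to $W$]} Comparison with $(W,0)$, together with \eqref{eq:perturb} and the uniform energy bound, gives $E^1_\R(w)-w(0)+E_\R(y)\le E^1_\R(W)-W(0)+C\eps$. A convex quadratic functional exceeds its minimum over a convex set by at least its quadratic part, evaluated at the difference from the minimizer. Hence,
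\begin{equation}
\label{eq:near-W}
\demi\|\dddot w-\dddot W\|_{L^2}^2+E_\R(y)\le C\eps.
\end{equation}
As $w$ and $W$ vanish outside a fixed interval, $\|w-W\|_{C^2}^2\le C\eps$.

{\em [Response to one impulse]} Let $I=(\bar s-\sigma,\bar s+\sigma)$, with $\sigma$ independent of $\eps$. Suppose that $E_I(y)=O(\eps)$, and that $\nu=m\delta_{\hat s}$ on $I$, with $m>0$ bounded and $|\hat s-\bar s|\le\sigma/2$. For small $\eps$, Lemma \ref{lem:obstacle} {\em (ii)} shows that $y$ vanishes near $\bar s\pm\frac34\sigma$. So does $V^{[\eps m]}(\cdot-\hat s)$, which has the same load. By Lemma \ref{lem:obstacle} {\em (i)},
\begin{equation}
\label{eq:copy}
y=V^{[\eps m]}(\cdot-\hat s)\quad\text{on }(\bar s-\tfrac34\sigma,\bar s+\tfrac34\sigma),
\end{equation}
and this interval contains the support of the right-hand side. In particular, $w>0$ and $\nu=\delta_0$ on a fixed interval about $0$, so $y(0)=\eps^6V(0)$. All components of $(w,y)(0)$ are thus positive.

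{\em [One cycle]} Fix $\sigma\in(0,\tau)$ such that $\ddot R>0$ on the closure of $I\doteq(\tau-\sigma,\tau+\sigma)$. Given a constant $C_0$, call $(s^\circ,a)\in(0,\infty)^2$ a \emph{good frame} if, after $(w,y)$ is replaced by $a^{-6}(w,y)(s^\circ+a\,\cdot)$,
\begin{equation}
\label{eq:frame}
\|w-R\|_{C^2(I)}^2+E_I(y)\le C_0\eps.
\end{equation}
By \eqref{eq:near-W} and Lemma \ref{lem:robbins}, a good frame exists if $C_0$ is large enough, with $s^\circ$ the first positive zero of $W$.

Work in any good frame, with $\eps$ small depending on $C_0$ but not on the frame. The unit load acts at a negative time in this frame. By \eqref{eq:frame}, $w$ is strictly convex on $I$, and so has at most one zero there. Hence, $\nu=m\delta_{\hat s}$ on $I$, for some $m\ge0$ and $\hat s\in I$. By \eqref{eq:frame}, $w-\eps y_1\to R$ in $L^1(I)$ as $\eps\to0$, uniformly over good frames. Testing \eqref{eq:load} against bumps centred at $\tau$ shows that $\hat s\to\tau$ and $m\to m_*>0$, with the same uniformity. Consequently, \eqref{eq:copy} holds with $\bar s=\tau$, while $w(\hat s)=\dot w(\hat s)=0$ and
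\[
\hat a\doteq\ddot w(\hat s)^{1/4}\to\ddot R(\tau)^{1/4}>0.
\]

The pair $(R^{[\hat a]},V^{[\eps m]})(\cdot-\hat s)$ has the same state as $(w,y)$ at $\hat s$, and so is a competitor on $\hat I\doteq(\hat s,\infty)$. For small $\eps$, $(\eps m)^7\le\eps\hat a^7$. Minimality and \eqref{eq:perturb} thus yield
\[
E^1_{\hat I}(w)+E_{\hat I}(y)\le\hat a^7\big(E^1_{(0,\infty)}(R)+C\eps\big),
\]
in which $C$ is independent of $C_0$. As $R^{[\hat a]}(\cdot-\hat s)$ minimizes $E^1_{\hat I}$ from the state of $w$ at $\hat s$, it follows as in \eqref{eq:near-W} that
\[
\demi\big\|\tfrac{d^3}{ds^3}\big(w-R^{[\hat a]}(\cdot-\hat s)\big)\big\|_{L^2(\hat I)}^2+E_{\hat I}(y)\le C\eps\,\hat a^7.
\]
Translate $\hat s$ to $0$ and rescale by $\hat a$. The states of $w$ and $R$ then agree at $0$, so integration gives \eqref{eq:frame} with a constant independent of $C_0$. Fix $C_0$ to be at least this constant, and then fix $\eps$. Every good frame $(s^\circ,a)$ is now followed by the good frame $(s^\circ+a\hat s,a\hat a)$.

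{\em [Iteration]} Repeating the cycle produces infinitely many copies \eqref{eq:copy} of $V$ in $y$, all at positive times. In each frame, the support of the copy lies within $O(\eps)$ of $\hat s$, while the next copy lies beyond $\hat s+\hat a(\tau-\sigma)$. For the small $\eps$ chosen, the supports are therefore disjoint and move to the right. Each contains a point of the $r$-th derived set of $S_{(w,y)}$. As $(w,y)$ has compact support, these points accumulate at a positive time, which belongs to the $(r+1)$-th derived set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Take $G$, $c$, $V$ from Lemma \ref{lem:cascade}, the initial state $(V,\dot V,\ddot V)(0)$, and a horizon $t$ beyond the support of $V$. As all components of $V(0)$ are positive, the problem is strictly feasible. Let $y$ be any feasible trajectory, and let $\mu\doteq c-GV^{(6)}$ on $(0,t)$. The states of $y$ and $V$ agree at $0$, and $V$ vanishes near $t$. Convexity and integration by parts therefore give
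\[
E_{(0,t)}(y)-E_{(0,t)}(V)\ge\int_{(0,t)}\langle y-V,d\mu\rangle=\int_{(0,t)}\langle y,d\mu\rangle\ge0.
\]
Hence, $V$ is optimal. It is the only optimal trajectory by strict convexity, and $S^{(r)}\ne\emptyset$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

For strictly feasible LQR problems with $n\ge3$ states and convex analytic state constraints, the largest possible order of chattering lies between $\lfloor n/3\rfloor$ and $2n-1$. The upper bound needs no order or independence of the constraints, and extends to the normal extremals of Corollary \ref{cor:nonlinear}. For the ball, it shows that the exact constraint is implemented by a DRE with countably many analytic arcs and jumps. Two questions are left open. The examples use several constraints, so the largest order attainable with a single ball is not determined. Also, for several dependent constraints, the results describe the trajectory and control, but do not show that the multipliers can be chosen without a singular continuous part.

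\appendix

\section{Proof of Lemma \ref{lem:obstacle}}
\label{app:obstacle}

On an interval of length $h$, equivalence of norms on the quadratic polynomials, Taylor's theorem and scaling give
\begin{equation}
\label{eq:interpolation}
\sum_{k=0}^2h^k\|y^{(k)}\|_{L^\infty}\le C\big(h^{5/2}\|\dddot y\|_{L^2}+h^{-1}\|y\|_{L^1}\big).
\end{equation}
For $y\ge0$, the energy is comparable to $\|\dddot y\|_{L^2}^2+\|y\|_{L^1}$.

{\em (i)} Let $y$ be a solution, with $\mu\doteq c-Gy^{(6)}-\nu e_1$. If $\tilde y\ge0$ agrees with $y$ near the end points, then the derivative of $E-\int y_1\,d\nu$ at $y$ in the direction $\tilde y-y$ is $\int\langle\tilde y,d\mu\rangle\ge0$. By strict convexity, $y$ is the unique minimizer among such functions.

{\em (ii)} The argument is an energy method for compact support, of the kind used in \cite{Be:82}. Let $I=(a,b)$ and $e(\rho)\doteq E_{(a+\rho,b-\rho)}(y)$. Given $\rho\ge0$ with $e(\rho)>0$, let $h\doteq e(\rho)^{1/7}$, and suppose that $2(\rho+h)<b-a$. Choose a smooth $\chi$, with values in $[0,1]$ and $|\chi^{(k)}|\le Ch^{-k}$ for $k\le3$, that vanishes on $[a+\rho+h,b-\rho-h]$ and equals one outside a compact subset of $(a+\rho,b-\rho)$. Let $D\doteq e(\rho)-e(\rho+h)\le h^7$. Comparing $y$ with $\chi y$, and applying \eqref{eq:interpolation} on the two transition intervals, yields
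\[
e(\rho)\le C\,(D+h^{-7}D^2)\le2CD.
\]
Hence, $e(\rho+h)\le\vartheta\,e(\rho)$ for a fixed $\vartheta\in(0,1)$. Iterate from $\rho=0$. The successive values of $h$ sum to at most $\rho_*\doteq e(0)^{1/7}/(1-\vartheta^{1/7})$. If $2\rho_*<b-a$, it follows that $e(\rho_*)=0$. Otherwise, there is nothing to prove.

{\em (iii)} Taking $h=E_\R(y)^{1/7}$ in \eqref{eq:interpolation} gives $y_1(0)\le C\,E_\R(y)^{6/7}$. Hence, the functional is bounded below, and the energy is bounded wherever the functional is at most one. A minimizing sequence has a subsequence converging weakly in $H^3_{\rm loc}$, and locally uniformly. Its limit is a minimizer, by weak lower semicontinuity and Fatou's lemma. Two minimizers differ by an integrable polynomial, and so are equal. Uniqueness implies evenness. Nonnegative variations, and variations of either sign where a component is positive, show that $V$ is a solution with load $\delta_0$. The bound on its support follows by applying {\em (ii)} on $(0,b)$ for arbitrarily large $b$. \qed

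\begin{thebibliography}{99}

\bibitem{DMC} P.~M. Dower, W.~M. McEneaney, and M.~Cantoni, ``Game representations for state constrained continuous time linear regulator problems,'' arXiv:1904.05552, 2019.

\bibitem{HSV} R.~F. Hartl, S.~P. Sethi, and R.~G. Vickson, ``A survey of the maximum principles for optimal control problems with state constraints,'' \emph{SIAM Review}, vol.~37, pp.~181--218, 1995.

\bibitem{R:80} H.~Robbins, ``Junction phenomena for optimal control with state-variable inequality constraints of third order,'' \emph{J. Optim. Theory Appl.}, vol.~31, pp.~85--99, 1980.

\bibitem{JLS} D.~H. Jacobson, M.~M. Lele, and J.~L. Speyer, ``New necessary conditions of optimality for control problems with state-variable inequality constraints,'' \emph{J. Math. Anal. Appl.}, vol.~35, pp.~255--284, 1971.

\bibitem{BH} J.~F. Bonnans and A.~Hermant, ``Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~26, pp.~561--598, 2009.

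\bibitem{H:79} W.~W. Hager, ``Lipschitz continuity for constrained processes,'' \emph{SIAM J. Control Optim.}, vol.~17, pp.~321--338, 1979.

\bibitem{F:06} H.~Frankowska, ``Regularity of minimizers and of adjoint states in optimal control under state constraints,'' \emph{J. Convex Anal.}, vol.~13, pp.~299--328, 2006.

\bibitem{B:10} J.~F. Bonnans, ``Lipschitz solutions of optimal control problems with state constraints of arbitrary order,'' \emph{Ann. Acad. Rom. Sci. Ser. Math. Appl.}, vol.~2, 2010.

\bibitem{AB} F.~Albrecht and I.~D. Berg, ``Geodesics in Euclidean space with analytic obstacles,'' \emph{Proc. Amer. Math. Soc.}, vol.~113, pp.~201--207, 1991.

\bibitem{S:86} H.~J. Sussmann, ``A weak regularity theorem for real analytic optimal control problems,'' \emph{Rev. Mat. Iberoamericana}, vol.~2, pp.~307--317, 1986.

\bibitem{BS} F.~Boarotto and M.~Sigalotti, ``Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~36, pp.~327--346, 2019.

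\bibitem{Br:80} P.~Brunovsk\'y, ``Regular synthesis for the linear-quadratic optimal control problem with linear control constraints,'' \emph{J. Differential Equations}, vol.~38, pp.~344--360, 1980.

\bibitem{S:82} H.~J. Sussmann, ``Bounds on the number of switchings for trajectories of piecewise analytic vector fields,'' \emph{J. Differential Equations}, vol.~43, pp.~399--418, 1982.

\bibitem{Ro:70} R.~T. Rockafellar, ``Generalized Hamiltonian equations for convex problems of Lagrange,'' \emph{Pacific J. Math.}, vol.~33, pp.~411--427, 1970.

\bibitem{DM} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, pp.~497--540, 1996.

\bibitem{L:69} D.~G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{Be:82} F.~Bernis, ``Compactness of the support in convex and non-convex fourth order elasticity problems,'' \emph{Nonlinear Anal.}, vol.~6, pp.~1221--1243, 1982.

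\end{thebibliography}

\end{document}
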